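# Limits of LP-Guided Dynamic Programming for Steiner Trees with Few Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DS\* algorithm solves the Steiner tree problem by dynamic programming. It uses admissible heuristics, in particular bounds from linear programming (LP), to skip parts of its search space. We determine how much such bounds can save in the worst case.

Our model allows any recurrence that is fixed before the edge costs are known and assembles each tree in polynomially many steps. Every heuristic value needs an LP dual certificate, whose inequalities may be selected from a fixed library after seeing the costs. We count only the steps that the search cannot avoid and the inequalities that it uses.

For $k$ terminals and libraries of size $k^{o(k)}$, this work is at least $2^{k-o(k)}$ on suitable graphs with $2^{o(k)}$ edges and costs 1 and 2. The base 2 is optimal. For libraries of size $2^{2^{o(k)}}$, the work is still at least $2^{k/2-o(k)}$. For the recurrence of DS\* and libraries of size $k^{o(k)}$, we find the exact exponents in the trade-off between certificate size and unavoidable search. In particular, $3^{k-o(k)}$ steps remain necessary even with $2^{2k/3}$ inequalities per heuristic value. The bounds are unconditional. They do not cover preprocessing that changes the graph depending on the costs.

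## 1 Introduction

In the *minimum Steiner tree problem (STP)*, we are given a graph with edge costs and look for a cheapest sub-graph that connects a root to $k$ further *terminals*. When $k$ is small, the method of choice is dynamic programming over sets of terminals. It goes back to Dreyfus and Wagner [6], whose algorithm takes $3^k$ steps up to a polynomial factor.

Practical implementations explore only a small part of this table. The Dijkstra-Steiner algorithm of Hougardy, Silvanus, and Vygen [15] searches it in the manner of A\*, guided by a consistent heuristic. Fichte, Hecher, and Schidler [9] introduced the variant DS\*, which is correct for every admissible heuristic. This makes arbitrary LP bounds available, and their experiments with dual ascent show a large gain.

How far can this approach go? A perfect heuristic leaves almost nothing to search. One may therefore hope that a stronger relaxation, perhaps together with a better recurrence, improves the exponential dependence on $k$. We show that it does not, under the restrictions below.

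**Contributions.** We study a model that combines a cost-independent recurrence with heuristic values certified by LP duality. The recurrence must assemble each tree in polynomially many steps. The inequalities come from a fixed *library*, but each instance may use different ones, and unused rules and inequalities are free. Our results concern graphs with $2^{o(k)}$ edges, so polynomial factors in the graph size are negligible.

1. With a library of size $k^{o(k)}$, every such search needs work $2^{k-o(k)}$ in the worst case (Theorem 9a). A recurrence without any heuristic attains $2^{k+o(k)}$. Hence LP guidance does not improve the optimal base.
2. With a library of size $2^{2^{o(k)}}$, the work is still at least $2^{k/2-o(k)}$ (Theorem 9b). This covers all states and inequalities that can be described by polynomially many bits in $k$.
3. For DS\* with a library of size $k^{o(k)}$ and certificates of size $2^{sk}$, we determine the exponent of the unavoidable search for every $0<s<1$ (Theorem 10). The number of expanded tuples stays at $2^{k-o(k)}$ exactly up to $s=1/2$. The number of steps stays at $3^{k-o(k)}$ exactly up to $s=2/3$.

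The lower bounds hold even if an oracle discards, for free, every partial solution that belongs to no optimal tree. They are not lower bounds for arbitrary algorithms. In particular, the model excludes cost-dependent graph reductions and semidefinite heuristics.

**Algorithms and known lower bounds.** STP can be solved in time $(2+\delta)^k|V|^{O_\delta(1)}$ [10], and in time $2^k|V|^{O(1)}$ for small integer costs [1]. The standard evidence that base 2 is optimal was the Set Cover Conjecture [4]. Koana, Kumabe, and Nederlof [19] recently refuted that conjecture, and Hajiaghayi and Mittal [12] solve STP in time subexponential in $|V|$. This gives new weight to unconditional results about the methods that solvers use.

Such results exist for each ingredient of DS\* separately. Lower bounds on tropical circuits limit dynamic programming [16], including for STP on graphs of bounded pathwidth [17]. They count the whole table, most of which a guided search may never visit.

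Lower bounds on extended formulations limit a single LP [22, 26], and recent work gives exponential bounds for semidefinite programs as well [20, 21]. These bounds count all inequalities, whether or not an instance uses them. The distinction matters: perfect matching needs exponentially many inequalities [22], although each instance has a dual certificate of polynomial size. For directed Steiner problems, a recent preprint [27] also treats the cost-dependent choice of one formulation from a list.

For A\*, there are lower bounds for heuristics with a prescribed additive error [14] and for shortest-path heuristics given by embeddings or labelings [7]. We know of no earlier bound for dynamic programming guided by arbitrary LP relaxations.

**Techniques.** Our recurrences follow Knuth [18] and Felzenszwalb and McAllester [8]. Unavoidable work adapts the surely expanded nodes of Dechter and Pearl [5], and certificates are written in the factorized form of Yannakakis [26]. Lemma 11 is an exchange argument in the tradition of Jerrum and Snir [16].

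From Chan, Lee, Raghavendra, and Steurer [2] we take the plan of approximating the factors of an LP by functions of few coordinates and then applying a linear functional. Our first family of instances resembles hidden hypermatching [24], and the second is a lifted Tseitin system, cf. [11]. The Fourier estimates use arguments of Shkredov [23] and Chang [3]. The new steps are a counting argument over a large field, which yields the exact base, and an induction that carries the LP bound through an arbitrary recurrence.

## 2 Preliminaries

We write $[L]=\{1,\dots,L\}$. Logarithms are binary, and $H(x_1,\dots,x_n)=-\sum_i x_i\log x_i$.

**Graphs and Steiner Trees.** Let $G=(V,E)$ be a connected graph with terminals $R\subseteq V$ and a root $r\in R$. Put $R'=R\setminus\{r\}$ and $k=|R'|$. Costs $\sigma$ assign a positive integer to each edge and extend additively to multisets of edges. A cheapest tree containing $R$ is an *SMT*, and its cost is $\operatorname{csmt}(\sigma)$. We identify trees with their edge sets.

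**Search Schemes.** A recurrence is given by its states and by the ways of combining them.

**Definition 1.** A *search scheme* for $(G,R)$ consists of finitely many *labels*, one of which is the *goal*, and finitely many *rules*
$$q\leftarrow(F;q_1,\dots,q_j),\qquad F\subseteq E,\quad 0\le j\le2 .$$
A *derivation* of $q$ is a finite rooted tree of rule applications whose root has the label $q$. Its *yield* is the multiset sum of the sets $F$ that it uses. We require:

- *Soundness.* The yield of every derivation of the goal connects $R$.
- *Completeness.* Every inclusion-minimal Steiner tree $T$ is the yield of a derivation of the goal with at most $(|T|+1)^{10}$ nodes.

A *completion* of $q$ is the yield that remains when a sub-derivation of $q$ is removed from a derivation of the goal. The set of completions of $q$ is $B(q)$.

The exponent 10 can be replaced by any constant. A scheme does not depend on the costs, and its rules may be cyclic. If $a$ is the yield of any derivation of $q$ and $b\in B(q)$, then $a+b$ connects $R$.

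**Example 2.** The *DS\* scheme* has the labels $(v,I)$ with $v\in V$ and $\emptyset\ne I\subseteq R'$. Its goal is $(r,R')$, and its rules are
$$(t,\{t\})\leftarrow(\emptyset),\qquad (v,I)\leftarrow(\{uv\};(u,I)),\qquad (v,I_1\cup I_2)\leftarrow(\emptyset;(v,I_1),(v,I_2))$$
for $t\in R'$, $uv\in E$, and disjoint $I_1,I_2$. Every derivation of $(v,I)$ connects $I\cup\{v\}$, and every completion connects $(R\setminus I)\cup\{v\}$.

**LP Heuristics.** We describe an inequality by its slack on the completions.

**Definition 3.** An *LP heuristic* assigns to every label $q$ a finite *pool* $\Phi_q$ of functions $B(q)\to\mathbb R_{\ge0}$. The pool contains the constant 1 and does not depend on the costs. For all costs $\sigma$, the heuristic provides a value $h_\sigma(q)$ and multipliers $\mu_\phi\ge0$ such that
$$\sigma(b)-h_\sigma(q)=\sum_{\phi\in\Phi_q}\mu_\phi\,\phi(b)\qquad\text{for all }b\in B(q).\tag{1}$$
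The *size* of the *certificate* (1) is the number of nonzero multipliers. The *library size* is $\sum_q|\Phi_q|$.

By (1), an LP heuristic is admissible. The values and multipliers may depend on $\sigma$ in any way. They need be neither consistent nor efficiently computable.

**Example 4.** The zero heuristic has a certificate of size $|E|$, formed by the edge multiplicities.

More generally, take any relaxation of the completion problem with cost-independent constraints, possibly with auxiliary variables. Fix a feasible point for each $b\in B(q)$, and let the pool contain the slacks of the constraints at these points. By LP duality, every value up to the LP optimum has a certificate.

Dual ascent never exceeds the optimum of the directed flow relaxation [25]. It is therefore an LP heuristic for the DS\* scheme, with certificates of size $O(k|E|)$ and library size $2^k|E|^{O(1)}$. Constraint generation is covered too, and only the constraints in the final dual solution count towards the size.

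**Forced Work.** For a node $\nu$ of a derivation, let $q_\nu$ be its label and $a_\nu$ the yield of the sub-derivation rooted at $\nu$. Consider the condition
$$\sigma(a_\nu)+h_\sigma(q_\nu)<\operatorname{csmt}(\sigma).\tag{2}$$

**Definition 5.** A derivation is *reached* if it is a sub-derivation of a cheapest derivation of the goal and (2) holds at all its non-root nodes. It is *promising* if, in addition, (2) holds at its root.

The top rule of a reached derivation is *forced*, and its root label is *evaluated*. The root label of a promising derivation is *forced*. The *forced work* for $\sigma$ is the number of forced rules plus the total size of the certificates at the evaluated labels.

When DS\* stops, no queue entry has a key below $\operatorname{csmt}(\sigma)$. By induction on derivations, it has then expanded all forced labels, tried all forced rules, and called the heuristic at all evaluated labels. The same holds for best-first search in any scheme. It remains true under any additional pruning that spares the parts of SMTs.

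Some bound on the library is necessary. If a pool may contain one tailored inequality for each cost function, then the perfect heuristic has certificates of size one.

## 3 Limits of Guided Search

We start with the upper bound and then introduce the hard instances. Afterwards, we state the lower bound for all schemes and the trade-off for DS\*. Statements marked with ⋆ are proved in full in the appendix.

### 3.1 Search without a heuristic

The following is the idea of Fuchs et al. [10], expressed in our terms.

**Proposition 6 (⋆).** For every $\delta>0$ there is a constant $c$ such that every $(G,R)$ with $|V|\ge 2$ has a search scheme with at most $2^{(1+\delta)|R|}|V|^c$ labels and rules.

With the zero heuristic, both the forced work and the library size are at most $2^{(1+\delta)k}|V|^{O_\delta(1)}$.

### 3.2 The hard instances

Let $L\ge3$, let $k$ be a multiple of $L(L-1)$, and put $d=k/L$. We use a family $\mathcal F$ of $d$-subsets of $R'$, an affine space $Y$ over a prime field $\mathbb F_p$, and affine functions $\ell_S:Y\to\mathbb F_p$ for $S\in\mathcal F$. A *partition* $\pi=(S_1,\dots,S_L)$ divides $R'$ into members of $\mathcal F$, called its *parts*.

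**Family A.** Let $\mathcal F$ contain all $d$-subsets. Choose a prime $p$ with $\sqrt k+1\le p\le3\sqrt k$, and put
$$Y=\Big\{y\in\mathbb F_p^{R'}:\sum_t y_t=1\Big\},\qquad \ell_S(y)=\sum_{t\in S}y_t .$$
The parts of a partition may come in any order.

**Family B.** Divide $R'$ into blocks $R_{ij}$, one for each pair $\{i,j\}\subseteq[L]$. Each block has size $2m$, where $m=k/(L(L-1))$. Let $X_{ij}$ be the set of the $N=\binom{2m}{m}$ ways to give one half of $R_{ij}$ to $i$ and the other half to $j$.

A set $S$ of *type* $i$ consists of one half of each block $R_{ij}$ with $j\ne i$. It thus specifies elements $x_{ij}\in X_{ij}$. Let $\mathcal F$ contain the sets of all types. Put $p=2$, let $Y$ be the vector space with one coordinate for each element of each $X_{ij}$, and define
$$\ell_S(y)=\mathbf 1[i=1]+\sum_{j\ne i}y_{x_{ij}} .$$
If a partition has $n_i$ parts of type $i$, then $n_i+n_j=2$ for all $i\ne j$, so all $n_i$ equal 1. We order the parts by type. A uniformly random partition then amounts to independent uniform choices of the $x_{ij}$.

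In both families, for every partition,
$$y\mapsto(\ell_{S_1}(y),\dots,\ell_{S_L}(y))\ \text{ maps $Y$ onto }\ \{v\in\mathbb F_p^L:v_1+\dots+v_L=1\}.\tag{3}$$
For Family A, this holds because the parts are disjoint and nonempty. For Family B, flipping $y_{x_{ij}}$ changes exactly the entries $i$ and $j$. Consequently, the set
$$Y(\pi,i)=\{y\in Y:\ell_{S_j}(y)=0\text{ for all }j\ne i\}$$
has density $p^{1-L}$ in $Y$.

The graph has the vertices in $R$ and a vertex $v_S$ for each $S\in\mathcal F$. We join $v_S$ to $r$ by a *stem* and to each $t\in S$ by a *leaf edge*. There are at most $(k+1)(eL)^{k/L}$ edges.

For $y\in Y$, the costs $\sigma_y$ charge 2 for each leaf edge. The stem of $S$ costs 1 if $\ell_S(y)=0$, and 2 otherwise. The *base costs* $\sigma^0$ charge 2 for each leaf edge and 1 for each stem. Let $T_\pi$ be the tree formed by all edges at $v_{S_1},\dots,v_{S_L}$.

**Lemma 7.** We have $\operatorname{csmt}(\sigma_y)\ge2k+L+1$ for all $y\in Y$. If $y\in Y(\pi,i)$, then equality holds and $T_\pi$ is an SMT.

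*Proof.* Root any Steiner tree at $r$. The parent edges of the terminals in $R'$ cost $2k$. The parents are vertices $v_S$ whose sets cover $R'$, and each has its own parent edge of cost at least 1. If there are more than $L$ parents, the bound follows. Otherwise, their sets form a partition. By (3), one of them has $\ell_S(y)\ne0$, and all edges at this $v_S$ cost 2.

For $y\in Y(\pi,i)$, the tree $T_\pi$ has exactly one stem of cost 2, so it attains the bound. ∎

**Example 8.** For illustration, take all pairs of $k=6$ terminals, $p=2$, and $y=(1,1,1,0,0,0)$. The cheap stems belong to the six pairs inside the two triples. Putting capacity $1/2$ on the edges of these six stars gives a fractional solution of cost 15, whereas an SMT costs 16. The difference comes from a sum over all parts. We show that a small certificate cannot detect this sum for most $y$.

### 3.3 A lower bound for all schemes

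**Theorem 9 (⋆, main result).** For every $\varepsilon>0$ there is an $\eta>0$ with the following property. For infinitely many $k$, there are graphs $G_A$ and $G_B$ with $k+1$ terminals and at most $2^{\varepsilon k}$ edges such that:

- **(a)** Every search scheme for $G_A$, with any LP heuristic of library size at most $k^{\eta k}$, has forced work at least $2^{(1-\varepsilon)k}$ for some costs in $\{1,2\}$.
- **(b)** Every search scheme for $G_B$, with any LP heuristic of library size at most $2^{2^{\eta k}}$, has forced work at least $2^{(1/2-\varepsilon)k}$ for some costs in $\{1,2\}$.

*Proof (Idea).* Consider each multiplier in (1) as a function of $y$. For almost all partitions $\pi$, the average of this function over $Y(\pi,i)$ is nearly the same for a majority of the indices $i$. The exceptions have probability about $2^{-k}$ in Family A and about $2^{-k/2}$ in Family B.

If the work is smaller than claimed, then some $\pi$ is typical for nearly everything that the search uses. A certificate then rarely cuts off a part of $T_\pi$ when the expensive stem lies in such a majority.

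We now follow a derivation of $T_\pi$ upwards. The majorities of two premises intersect, so the rule that joins them is forced for many $y$. There are few such rules, so $\pi$ is typical for the conclusion as well. This leaves a majority of the parts untouched at every node, which is impossible at the root.

Thus no search in this model with library size $k^{o(k)}|E|^{O(1)}$ has forced work $c^k|E|^{O(1)}$ for a constant $c<2$. By Proposition 6, every $c>2$ is attainable.

The theorem also applies to a single LP. Take a label $q_0$ with the rule $q_0\leftarrow(\emptyset)$, and derive the goal from $q_0$ by one rule per Steiner tree. If the heuristic at $q_0$ is exact, the forced work is one plus the size of its certificate.

### 3.4 The trade-off for DS\*

For $0<s<1$, put $x=\min\{1/2,1-s\}$ and $z=\min\{1/3,1-s\}$, and define
$$\operatorname{lab}(s)=H(x,1-x),\qquad \operatorname{rul}(s)=H(z,z,1-2z).$$

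**Theorem 10 (⋆).** Let $0<s<1$ and $\varepsilon>0$. There are $\eta,\delta>0$ such that the following holds for the DS\* scheme.

- **(a)** For infinitely many $k$, there is a graph with $k+1$ terminals, a designated root, and at most $2^{\varepsilon k}$ edges with this property. Take any LP heuristic with library size at most $k^{\eta k}$ and certificates of size at most $2^{sk}$. Then some costs in $\{1,2\}$ force at least $2^{(\operatorname{lab}(s)-\varepsilon)k}$ labels, and some such costs force at least $2^{(\operatorname{rul}(s)-\varepsilon)k}$ rules.
- **(b)** For large $k$, every graph with at most $2^{\delta k}$ edges has an LP heuristic with library size $2^{O(k)}$ and certificates of size at most $2^{sk}$ for which all costs force at most $2^{(\operatorname{lab}(s)+\varepsilon)k}$ labels and at most $2^{(\operatorname{rul}(s)+\varepsilon)k}$ rules.

We have $\operatorname{lab}(s)=1$ exactly for $s\le1/2$, and $\operatorname{rul}(s)=\log3$ exactly for $s\le2/3$. In particular, dual ascent and all relaxations of polynomial size leave the $3^k$ steps of Dreyfus and Wagner essentially intact.

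The heuristic in (b) solves small residual instances exactly and returns zero otherwise. By (a), no other use of the same certificate size gives a better worst-case exponent. Part (b) concerns forced labels and rules only, since ties and re-expansions may add to an actual run.

## 4 Conclusion and Future Work

We determined the worst-case power of LP heuristics for cost-independent Steiner tree recurrences with libraries of size $k^{o(k)}$. The optimal base is 2, with or without such heuristics. For DS\*, they lower the exponent only once single certificates are exponentially large. Within this model, the gains observed in practice must therefore come from properties of the instances.

Several questions remain open. For larger libraries, our bounds leave a gap between the bases $\sqrt2$ and 2. We do not know whether Theorem 9a holds on graphs of size polynomial in $k$. It would also be interesting to include semidefinite heuristics and reduction tests.

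## References

1. A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets Möbius: fast subset convolution. STOC 2007.
2. S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.
3. M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.
4. M. Cygan et al. On problems as hard as CNF-SAT. *ACM Trans. Algorithms* 12, 2016.
5. R. Dechter, J. Pearl. Generalized best-first search strategies and the optimality of A\*. *J. ACM* 32, 1985.
6. S. E. Dreyfus, R. A. Wagner. The Steiner problem in graphs. *Networks* 1, 1972.
7. T. Eden, P. Indyk, H. Xu. Embeddings and labeling schemes for A\*. arXiv:2111.10041, 2021.
8. P. F. Felzenszwalb, D. McAllester. The generalized A\* architecture. *J. Artif. Intell. Res.* 29, 2007.
9. J. K. Fichte, M. Hecher, A. Schidler. Solving the Steiner tree problem with few terminals. arXiv:2011.04593, 2020.
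10. B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith, X. Wang. Dynamic programming for minimum Steiner trees. *Theory Comput. Syst.* 41, 2007.
11. M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018.
12. M. Hajiaghayi, D. Mittal. Weighted Steiner tree in subexponential time. arXiv:2612.02338, 2026.
13. D. Haussler, P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A* 71, 1995.
14. M. Helmert, G. Röger. How good is almost perfect? AAAI 2008.
15. S. Hougardy, J. Silvanus, J. Vygen. Dijkstra meets Steiner: a fast exact goal-oriented Steiner tree algorithm. *Math. Program. Comput.* 9, 2017.
16. M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
17. K. Kluk, J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.
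18. D. E. Knuth. A generalization of Dijkstra's algorithm. *Inform. Process. Lett.* 6, 1977.
19. T. Koana, S. Kumabe, J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.
20. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
21. N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
22. T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64, 2017.
23. I. D. Shkredov. On sets of large trigonometric sums. *Izv. Math.* 72, 2008.
24. E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.
25. R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Math. Program.* 28, 1984.
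26. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
27. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

## Appendix A: Proof of the Main Result

Given $\varepsilon$, fix an even $L\ge\max\{6,5/\varepsilon\}$ with $\log(eL)/L<\varepsilon$. Then fix $0<\eta\le L^{-3}$ so small that
$$\big(eL^2/(5\eta)\big)^{5\eta}\le2^{1/(2L^2)}.$$
Let $k$ be a sufficiently large multiple of $L(L-1)$. The graphs $G_A$ and $G_B$ of the two families then have at most $2^{\varepsilon k}$ edges. Constants in $O(\cdot)$ may depend on $L$, so $p^L=k^{O(1)}$.

For Family A, put $\theta=1$ and $\Lambda=k^{\eta k}$. For Family B, put $\theta=1/2$ and $\Lambda=2^{2^{\eta k}}$. In both cases, let
$$K=(k+L+1)^{10},\qquad \rho=2^{-k^{1/3}},\qquad \beta=\rho/\Lambda,\qquad \kappa=2^{-(\theta-4/L)k}.$$
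Fix a search scheme and an LP heuristic of library size at most $\Lambda$. Each $T_\pi$ is inclusion-minimal and has $k+L$ edges, so it has a derivation with at most $K$ nodes.

### A.1 What a label determines

A set $a\subseteq T_\pi$ *occurs at* $q$ if it is the yield of a derivation of $q$ and $T_\pi\setminus a\in B(q)$. It *touches* a part $S$ if it contains an edge at $v_S$.

**Lemma 11.** For each label $q$ there is a set $C(q)\subseteq R'$ with the following property. Whenever $a\subseteq T_\pi$ occurs at $q$, the parts touched by $a$ have union $C(q)$, and $a$ is determined by $q$ and these parts.

*Proof.* Let $T_\pi=a+b$ and $T_{\pi'}=a'+b'$, where $a$ and $a'$ occur at $q$. By soundness, $a+b'$ and $a'+b$ connect $R$.

Let $A$ and $A'$ be the sets of terminals whose leaf edges lie in $a$ and $a'$, respectively. Since $a+b'$ has an edge at every terminal, $A'\subseteq A$. By symmetry, $A=A'$. Every terminal in $R'$ therefore has degree one in $a+b'$ and in $a'+b$. Hence, if one of these graphs contains a leaf edge at $v_S$, it also contains the stem of $S$.

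Call a part $S$ of $\pi$ *split* if both $a$ and $b$ have edges at $v_S$. Then some leaf edge $v_St$ lies on the opposite side from the stem. Suppose that $v_St\in a$ and the stem lies in $b$. The stem belongs to $a+b'$, and thus to $b'$. So $S$ is a part of $\pi'$, and $v_St\in a'$ because $t\in A'$. The other case follows in the same way from $a'+b$.

It follows that $A$, the split parts, and the sides of their stems depend only on $q$. Let $C(q)$ be the union of $A$ and the split parts. Every other touched part has all its edges in $a$, which proves both claims. ∎

### A.2 Hidden sets

Let $\omega$ be a primitive $p$-th root of unity. For $f:Y\to\mathbb R$ and an affine function $\ell:Y\to\mathbb F_p$, put
$$\hat f(\ell)=\mathbb E_{y\in Y}\big[f(y)\,\omega^{-\ell(y)}\big].$$
For $f:Y\to[0,L]$, call $\ell$ *heavy* if $|\hat f(\ell)|>\rho\,\mathbb Ef+\beta$. If a heavy function exists, then $\mathbb Ef>\beta$.

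For a partition $\pi$ and $\xi\in\mathbb F_p^L$, put $\ell_{\pi,\xi}=\sum_i\xi_i\ell_{S_i}$. Let $\mathcal G$ be a set of functions $Y\to[0,L]$. A set $J\subseteq[L]$ is *hidden from $\mathcal G$ at $\pi$* if $\xi$ is constant on $J$ whenever $\ell_{\pi,\xi}$ is heavy for some member of $\mathcal G$.

Being hidden together is an equivalence relation on pairs of indices. The hidden sets are exactly the subsets of its classes.

**Lemma 12.** Let $f:Y\to[0,L]$.

- **(a)** In Family A, let $Q\subseteq\mathbb F_p$ with $|Q|\le L$. Then $y\mapsto\zeta\cdot y$ is heavy for at most $2^{k/(2L^2)}$ vectors $\zeta\in Q^{R'}$.
- **(b)** In Family B, at most $2^{2\eta k}$ coordinates of $y$ appear in heavy functions of the form $\ell_{\pi,\xi}$, over all $\pi$ and $\xi$.

*Proof.* We may assume $\mathbb Ef>\beta$.

(a) A family of vectors *shatters* a set $X$ of coordinates if there are values $c_t^0\ne c_t^1$ for $t\in X$ such that, for each $z\in\{0,1\}^X$, some member $\zeta_z$ has $\zeta_z(t)=c_t^{z_t}$ for all $t\in X$. Haussler and Long [13] proved that a family of vectors of length $k$ over $L$ symbols that shatters no set of size greater than $D$ has at most $\sum_{j\le D}\binom kj\binom L2^j$ members.

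Suppose that the heavy vectors shatter $X$. Choose complex numbers $u_z$ of modulus 1 with $u_z\hat f(\zeta_z)=|\hat f(\zeta_z)|$. Put
$$P(y)=\mathbb E_z\big[u_z\,\omega^{-\zeta_z\cdot y}\big].$$
Then $\mathbb E[fP]\ge\rho\,\mathbb Ef$. Let $n=p-1\ge\sqrt k$. Jensen's inequality for the density $f/\mathbb Ef$ gives
$$\rho^{2n}\beta\le\mathbb E_{y\in Y}\big[f|P|^{2n}\big]\le Lp\;\mathbb E_{y\in\mathbb F_p^{R'}}|P|^{2n}\le Lp\,\Pr\Big[\sum_{j=1}^n\zeta_{z^j}=\sum_{j=n+1}^{2n}\zeta_{z^j}\Big].$$
Here $z^1,\dots,z^{2n}$ are independent and uniform, and the last step uses the orthogonality of characters.

At a coordinate $t\in X$, the two sums agree exactly when the numbers of ones among $z^1_t,\dots,z^n_t$ and among $z^{n+1}_t,\dots,z^{2n}_t$ agree modulo $p$. Since $n<p$, these numbers must be equal. This has probability $\binom{2n}n4^{-n}\le k^{-1/4}$, independently for all $t\in X$. Therefore
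$$k^{|X|/4}\le Lp\,\beta^{-1}\rho^{-2n}=k^{\eta k}\,2^{O(k^{5/6})},$$
and so $|X|\le5\eta k$. The cited bound is then at most $(eL^2/(5\eta))^{5\eta k}\le2^{k/(2L^2)}$.

(b) Among the heavy functions of the stated form, choose $\ell^1,\dots,\ell^n$ whose linear parts form a basis for the span of all their linear parts. With suitable signs, $Z=\sum_j\pm(-1)^{\ell^j(y)}$ satisfies $\mathbb E[fZ]\ge n\rho\,\mathbb Ef$. For uniform $y$, it is a sum of $n$ independent uniform signs. By Jensen's inequality,
$$e^{\rho^2n}\le\frac{\mathbb E[fe^{\rho Z}]}{\mathbb Ef}\le\frac L\beta\,e^{\rho^2n/2}.$$
Thus $n\le2\rho^{-2}\ln(L/\beta)=2^{\eta k+o(k)}$. Every coordinate in question appears in some $\ell^j$, and each $\ell^j$ involves at most $L^2$ coordinates. ∎

**Lemma 13.** In Family A, fix a nonempty set $U\subseteq[L]$ and the parts $S_i$ with $i\notin U$. Choose the other parts uniformly at random, and put $k'=|U|d$. Let $\mathcal G$ be a fixed set of at most $K$ functions $Y\to[0,L]$, and let $u\ge1$. The probability that no subset of $U$ of size greater than $u$ is hidden from $\mathcal G$ is at most
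$$k^{O(1)}\,2^{k/(2L)}\,(u/|U|)^{k'}.$$

*Proof.* Assign to each of the $k'$ remaining terminals an independent uniform index $\pi(t)\in U$. All parts get size $d$ with probability at least $(k+1)^{-L}$. It therefore suffices to bound the probability that this happens and the stated event occurs.

In that event, all equivalence classes within $U$ have size at most $u$. By refining greedily, we find at most $L$ vectors $\xi^h$ such that each $\ell_{\pi,\xi^h}$ is heavy for a member of $\mathcal G$, and the fibres of $i\mapsto(\xi_i^h)_h$ on $U$ are these classes. There are $k^{O(1)}$ choices for such vectors. Fix one whose fibres have size at most $u$.

The coefficient vector of $\ell_{\pi,\xi^h}$ is $(\xi^h_{\pi(t)})_{t\in R'}$. By Lemma 12a, the tuple of these coefficient vectors has at most $(K2^{k/(2L^2)})^L$ possible values. Each value confines every one of the $k'$ random indices to a single fibre. This has probability at most $(u/|U|)^{k'}$. ∎

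**Lemma 14.** In either family, let $C_1,\dots,C_n\subseteq R'$, where $0\le n\le L+2$, be sets of size at most $k/2$ with union $C$. Let $\pi$ be a uniformly random partition. Let $\mathcal G$ be a set of at most $K$ functions $Y\to[0,L]$ that depends only on the parts of $\pi$ inside $C$. Then the following statement fails with probability at most $\kappa$:

> If every $C_h$ is a union of parts, then some set $J$ with $|J|>L/2+1$ is hidden from $\mathcal G$ and satisfies $S_i\cap C=\emptyset$ for all $i\in J$.

*Proof.* Replacing $C_h$ by $C_h\setminus(C_1\cup\dots\cup C_{h-1})$, we may assume that the sets are disjoint. Fix the index sets $I_h$ of the parts that form $C_h$, and let $U$ contain the remaining indices. There are $O(1)$ choices, and $|I_h|\le L/2$.

*Family A.* Put $k'=k-|C|$. The probability that $C_h=\bigcup_{i\in I_h}S_i$ for all $h$ is
$$\binom{k}{|C_1|,\dots,|C_n|,k'}^{-1}\le k^{O(1)}\Big(\frac{k'}k\Big)^{k'}\prod_h\Big(\frac{|C_h|}k\Big)^{|C_h|}\le k^{O(1)}\Big(\frac{|U|}L\Big)^{k'}2^{-|C|}.$$
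Condition on the parts inside $C$, which fixes $\mathcal G$. If $U\ne\emptyset$, apply Lemma 13 with $u=L/2+1$. In total, the failure probability is at most
$$k^{O(1)}\,2^{k/(2L)}\,(1/2+1/L)^k\le2^{-(1-4/L)k}.$$

*Family B.* In case of failure, the sets $I_h$ and the equivalence classes within $U$ divide $[L]$ into groups of size at most $L/2+1$. Fix this division as well, again among $O(1)$ choices. At least $L(L-2)/4$ pairs $\{i,j\}$ join different groups.

If such a pair has $i\in I_h$, then the half of $R_{ij}$ given to $i$ must be $C_h\cap R_{ij}$. So $x_{ij}$ has one possible value.

Now condition on $x_{ij}$ for all pairs that are not contained in $U$, which fixes $\mathcal G$. If a pair inside $U$ joins different groups, then some heavy $\ell_{\pi,\xi}$ has $\xi_i\ne\xi_j$, and the coordinate $x_{ij}$ appears in it. By Lemma 12b, this leaves at most $K2^{2\eta k}<N$ values for $x_{ij}$.

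Since $N\ge2^{2m}/(2m+1)$, the failure probability is at most
$$O(1)\cdot\big(K2^{2\eta k}/N\big)^{L(L-2)/4}\le k^{O(1)}\,2^{\eta L^2k/2}\,2^{-\frac{L-2}{2(L-1)}k}\le2^{-(1/2-4/L)k}.\qquad∎$$

### A.3 Certificates and hidden sets

Let $q$ be a label and $\tau\in\{1,\dots,3k\}$. Put $g_{q,\tau}(y)=1$ if $q$ is evaluated under $\sigma_y$ and $h_{\sigma_y}(q)\ge\tau$. Otherwise, put $g_{q,\tau}(y)=0$.

Let $B(q,\tau)$ be the set of completions $b\in B(q)$ that are contained in some $T_\pi$ and have $\sigma^0(b)=\tau-1$. For such $b$, the number $\sigma_y(b)-\tau$ is one less than the number of stems of cost 2 in $b$. In particular, it is at most $L$.

We normalize the certificate (1) in three steps:

1. Add $h_{\sigma_y}(q)-\tau$ to the multiplier of the constant function.
2. Multiply by $g_{q,\tau}(y)$.
3. Drop every $\phi$ that vanishes on $B(q,\tau)$, and scale each other $\phi$ to a function $\bar\phi$ with maximum 1 on this finite set.

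This gives
$$g_{q,\tau}(y)\,\big(\sigma_y(b)-\tau\big)=\sum_\phi f_{q,\tau,\phi}(y)\,\bar\phi(b)\qquad\text{for }y\in Y,\ b\in B(q,\tau).\tag{4}$$
The functions $f_{q,\tau,\phi}$ are nonnegative. Evaluating (4) at a maximizer of $\bar\phi$ shows that they are at most $L$.

For $U\subseteq[L]$, let $\operatorname{err}_{\pi,U}(q,\tau)$ be the sum of $\mathbb Ef_{q,\tau,\phi}$ over those $\phi$ for which no subset of $U$ of size greater than $|U|/2$ is hidden from $f_{q,\tau,\phi}$ at $\pi$.

Finally, let $D$ be a derivation whose yield is contained in some $T_\pi$. For its nodes $\nu$, put $\tau_\nu=2k+L+1-\sigma^0(a_\nu)$, and let $\mathcal G(D)=\{g_{q_\nu,\tau_\nu}:\nu\in D\}$. This set depends only on $D$.

**Lemma 15.** Let $a\subseteq T_\pi$ occur at $q$, and let $D$ be a derivation of $q$ with yield $a$ and at most $K$ nodes. Let $J\subseteq U\subseteq[L]$ with $|J|>|U|/2+1$. Assume that

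1. $a$ touches no part $S_i$ with $i\in J$,
2. $J$ is hidden from $\mathcal G(D)$ at $\pi$, and
3. $\operatorname{err}_{\pi,U}(q_\nu,\tau_\nu)\le\rho$ for all nodes $\nu$ of $D$.

Then, for each $i\in J$, the derivation $D$ is promising for at least three quarters of all $y\in Y(\pi,i)$.

*Proof.* Write $\hat f(\xi)$ for $\hat f(\ell_{\pi,\xi})$, and $\mathbb E_if$ for the average of $f$ over $Y(\pi,i)$. Expanding the indicator of $Y(\pi,i)$ into characters gives
$$\mathbb E_if=\sum_{\xi:\ \xi_i=0}\hat f(\xi).$$
Let $\Psi(f)$ be the sum of $\hat f(\xi)$ over all $\xi$ that vanish on more than half of $U$. This is a real linear functional with $|\Psi(f)|\le p^L\,\mathbb E|f|$.

Let $J'\subseteq U$ with $|J'|>|U|/2$, and let $i'\in J'$. A vector that is constant on $J'$ vanishes on more than half of $U$ if and only if it vanishes at $i'$. Hence, if $|\hat f(\xi)|\le\Delta$ for all $\xi$ that are not constant on $J'$, then
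$$|\Psi(f)-\mathbb E_{i'}f|\le p^L\Delta.\tag{5}$$

Fix $i\in J$ and a node $\nu$. Put $g=g_{q_\nu,\tau_\nu}$ and $b=T_\pi\setminus a_\nu$. Since $D$ extends to a derivation of the goal with yield $T_\pi$, we have $b\in B(q_\nu,\tau_\nu)$. We apply $\Psi$ to both sides of (4).

*The left side.* It equals $\sum_jg_j-g$, where $g_j=g\cdot\mathbf 1[\ell_{S_j}\ne0]$ and $j$ ranges over the parts whose stems lie in $b$. Since $J$ is hidden and $\rho\,\mathbb Eg+\beta\le2\rho$, (5) gives $\Psi(g)\ge\mathbb E_ig-2p^L\rho$. Further, with the unit vector $e_j$,
$$\hat g_j(\xi)=\hat g(\xi)-\frac1p\sum_{c\in\mathbb F_p}\hat g(\xi+ce_j).$$
So $|\hat g_j(\xi)|\le4\rho$ whenever $\xi$ is not constant on $J\setminus\{j\}$. That set has more than $|U|/2$ elements, and $\mathbb E_{i'}g_j=0$ for each of its elements $i'$. By (5), $\Psi(g_j)\le4p^L\rho$. The value of $\Psi$ on the left side is thus at most
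$$(4L+2)\,p^L\rho-\mathbb E_ig .$$

*The right side.* Write $f_\phi=f_{q_\nu,\tau_\nu,\phi}$. If a subset of $U$ of size greater than $|U|/2$ is hidden from $f_\phi$, then (5) and $f_\phi\ge0$ give $\Psi(f_\phi)\ge-p^L(\rho\,\mathbb Ef_\phi+\beta)$. For the other functions, we use $\Psi(f_\phi)\ge-p^L\,\mathbb Ef_\phi$ and Assumption 3. By (4), $\sum_\phi\bar\phi(b)\,\mathbb Ef_\phi\le L$. The value of $\Psi$ on the right side is thus at least
$$-p^L(\rho L+\beta\Lambda+\rho)=-(L+2)\,p^L\rho .$$

Together, $\mathbb E_ig\le(5L+4)p^L\rho\le1/(4K)$. By a union bound, all members of $\mathcal G(D)$ vanish on at least three quarters of $Y(\pi,i)$.

Take such a $y$. By Lemma 7, $D$ is a sub-derivation of a cheapest derivation of the goal. By Assumption 1, $\sigma_y(a_\nu)=\sigma^0(a_\nu)$ at all nodes. Suppose that (2) fails somewhere in $D$, and let $\nu$ be a lowest such node. Its sub-derivation is reached, so $q_\nu$ is evaluated. Moreover, $h_{\sigma_y}(q_\nu)\ge\tau_\nu$. This gives $g_{q_\nu,\tau_\nu}(y)=1$, a contradiction. ∎

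### A.4 Proof of Theorem 9

Let $W$ be the maximum of the forced work over all costs $\sigma_y$. Suppose that $W<2^{(\theta-5/L)k}$, so that $W\kappa<2^{-k/L}$. Since $5/L\le\varepsilon$, it suffices to derive a contradiction.

Call a rule *frequent* if it is forced for at least a $p^{-L}$ fraction of all $y\in Y$. There are at most $p^LW$ frequent rules. Whenever $a$ is the yield of a derivation of $q$, fix such a derivation $D(q,a)$ with the fewest nodes.

**Choice of a partition.** We choose $\pi$ uniformly at random and exclude two kinds of events.

First, for each $y$, at most $3kW$ of the functions $f_{q,\tau,\phi}$ are nonzero at $y$. Their means therefore sum to at most $3kLW$. Apply Lemma 14 with $n=0$ to each of these functions. By Markov's inequality,
$$\sum_{q,\tau}\operatorname{err}_{\pi,[L]}(q,\tau)\le\rho\tag{6}$$
fails with probability at most $3kLW\kappa/\rho$.

Second, consider a frequent rule $q\leftarrow(F;q_1,\dots,q_j)$ that is used in a derivation of the goal with some yield $T_{\pi'}$, and whose premises satisfy $|C(q_h)|\le k/2$. Take the sets $C(q_h)$ together with the at most $L$ sets $S$ for which $F$ has an edge at $v_S$. By Lemma 11, their union is $C(q)$.

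Again by Lemma 11, the parts of $\pi$ inside $C(q)$ determine at most one set $a$ that can occur at $q$. Put $\mathcal G=\mathcal G(D(q,a))$ if this $a$ exists and $D(q,a)$ has at most $K$ nodes. Otherwise, put $\mathcal G=\emptyset$. For these data, the statement in Lemma 14 fails with probability at most $\kappa$.

All these failures together have probability at most $(3kL/\rho+p^L)\,W\kappa<1$. Fix a partition $\pi$ for which none of them occurs.

**Induction along a derivation.** Let $D^*$ be a derivation of the goal with yield $T_\pi$ and at most $K$ nodes. We claim the following for every node of $D^*$, with label $q$ and yield $a$:

> There is a set $J$ with $|J|>L/2+1$ such that, for each $i\in J$, the set $a$ does not touch $S_i$, and $D(q,a)$ is promising for at least three quarters of $Y(\pi,i)$.

Assume the claim for the children of the node, which have labels $q_h$ and yields $a_h$. There are at most two children, so their sets $J$ share an index $i$. If there are no children, take any $i$.

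For at least half of all $y\in Y(\pi,i)$, all derivations $D(q_h,a_h)$ are promising. Substituting them into $D^*$ leaves the yield $T_\pi$ unchanged, and this tree is an SMT. So the rule at our node is forced for these $y$. They make up at least a $p^{1-L}/2\ge p^{-L}$ fraction of $Y$, and the rule is frequent.

Each child touches fewer than $L/2$ parts, so $|C(q_h)|\le k/2$. Further, $a$ occurs at $q$, and $D(q,a)$ has at most $K$ nodes. By the choice of $\pi$, some set $J$ with $|J|>L/2+1$ is hidden from $\mathcal G(D(q,a))$ and has all its parts outside $C(q)$. With (6), Lemma 15 applies for $U=[L]$ and proves the claim.

At the root of $D^*$, the yield $T_\pi$ touches every part. This contradicts the claim. ∎

## Appendix B: Upper Bounds and the Trade-off for DS\*

### B.1 Proof of Proposition 6

Let $n=|R|$, and choose $0<\gamma<1/4$ with $H(2\gamma,1-2\gamma)\le\delta$. The labels are the nonempty sets $Z\subseteq V$ with at most $1/\gamma+2$ non-terminals, and the goal is $R$. Whenever all sets involved are labels, we have the rules
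$$\{v\}\leftarrow(\emptyset),\qquad \{u,v\}\leftarrow(\{uv\}),\qquad Z\setminus\{v\}\leftarrow(\emptyset;Z),\qquad Z_1\cup Z_2\leftarrow(\emptyset;Z_1,Z_2).$$
The last rule requires $Z_1\cap Z_2\ne\emptyset$ and $|Z_2\cap R|\le2\gamma n+2$. There are at most $2^{(1+\delta)n}|V|^{O(1/\gamma)}$ labels and rules. Every derivation of $Z$ connects $Z$, so the scheme is sound.

For completeness, root a minimal Steiner tree $T$ at $r$. Take a deepest vertex $v$ with at least $\gamma n$ terminals strictly below it. Cut off an inclusion-minimal set of its branches that contains at least $\gamma n$ terminals, and keep $v$ in both trees. Repeat this as long as possible.

There are at most $1/\gamma$ cuts. Let $X$ be the set of cut vertices. The resulting sub-trees are edge-disjoint, meet only in $X$, and contain at most $2\gamma n+2$ terminals each.

Derive each sub-tree from its leaves upwards, and keep its vertices from $R\cup X$ in the label. At any time, at most two further vertices are needed, namely the ends of the current edge. Then join the sub-trees in the reverse order of the cuts. The derivation has yield $T$ and at most $4|T|+2$ nodes, or a single node if $T$ has no edges. ∎

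### B.2 Proof of Theorem 10

**(a)** We use Family A with the parameters of Appendix A, where $L$ is also large in terms of $s$ and $\varepsilon$. Put $n=\lfloor Lx\rfloor-1$ for the bound on labels, and $n=\lfloor Lz\rfloor-1$ for the bound on rules.

Choose $\pi$ uniformly at random, and let $I_1=S_1\cup\dots\cup S_n$. Let $D_1$ derive $(r,I_1)$ by assembling the star of each of these parts and merging the stars at $r$. We choose $D_1$ as a function of $S_1,\dots,S_n$ only. It has at most $K$ nodes, and its yield occurs at $(r,I_1)$.

Condition on $S_1,\dots,S_n$. Put $U=\{n+1,\dots,L\}$ and $k'=|U|d$. Then $|U|\ge3$, $k'\ge k/2$, and $k'\ge(s+1/L)k$.

By Lemma 13 with $u=|U|-1$, the set $U$ is hidden from $\mathcal G(D_1)$ except with probability
$$k^{O(1)}\,2^{k/(2L)}\,(1-1/L)^{k/2}=o(1).$$
For each node $\nu$ of $D_1$, the means of the functions $f_{q_\nu,\tau_\nu,\phi}$ sum to at most $L(2^{sk}+1)$. By Lemma 13 with $u=|U|/2$, the expectation of $\operatorname{err}_{\pi,U}(q_\nu,\tau_\nu)$ is at most
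$$k^{O(1)}\,2^{sk+k/(2L)-k'}=o(\rho/K).$$
With probability $1-o(1)$, Lemma 15 therefore applies with $J=U$. In that case, $D_1$ is promising for at least three quarters of $Y(\pi,L)$.

The set $I_1$ is uniform among the $nd$-subsets of $R'$. So for at least half of these sets $I$, the label $(r,I)$ is forced for at least a $p^{-L}$ fraction of $Y$. By averaging, some $y$ forces at least $\frac12p^{-L}\binom k{nd}$ labels.

For the bound on rules, we have $2n<L$. Apply the same argument also to $I_2=S_{n+1}\cup\dots\cup S_{2n}$, with $U=[L]\setminus\{n+1,\dots,2n\}$. With probability $1-o(1)$, both derivations are promising simultaneously for at least half of $Y(\pi,L)$. For these $y$, the rule that merges $(r,I_1)$ and $(r,I_2)$ is forced, since the merged derivation extends to $T_\pi$. By averaging, some $y$ forces at least
$$\tfrac14\,p^{-L}\binom{k}{nd,\ nd,\ k-2nd}$$
rules.

The ratio $n/L$ is within $2/L$ of $x$ or $z$, respectively. Both bounds now follow from Stirling's formula and the continuity of $H$.

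**(b)** We first turn a scheme into certificates. Let $Z$ be a set of terminals, and take a scheme for $(G,Z)$ with $M$ rules in which every label has a derivation. For each edge multiset $b$ that connects $Z$, fix a minimal Steiner tree $T(b)\subseteq b$ and a derivation of it. Let $n_\alpha(b)$ count the uses of the rule $\alpha$ in that derivation. These functions do not depend on the costs.

Given $\sigma$, let $l(q)$ be the minimum cost of a derivation of $q$. By telescoping,
$$\sigma(b)-l(\text{goal})=\sum_{\alpha:\ q\leftarrow(F;q_1,\dots,q_j)}\Big(\sigma(F)+\sum_hl(q_h)-l(q)\Big)\,n_\alpha(b)+\sum_{e\in E}\sigma(e)\,\big(b-T(b)\big)_e .$$
All multipliers are nonnegative. So the exact Steiner cost of $Z$ has a certificate of size at most $M+|E|$.

Fix a small $\gamma$ with $0<\gamma<s$. At labels $(v,I)$ with $|R\setminus I|\le(s-\gamma)k$, use this certificate for $Z=(R\setminus I)\cup\{v\}$ and the scheme of Proposition 6 with parameter $\gamma$. At all other labels, use the zero heuristic. We have $(1+\gamma)(s-\gamma)<s$. So if $\delta$ is small enough and $k$ is large, all certificates have size at most $2^{sk}$. The library size is $2^{O(k)}$.

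A label with an exact heuristic never satisfies (2). Every forced label therefore has $|I|\le(1-s+\gamma)k+1$. For $w>0$, the maximum of $H(u,1-u)$ over $u\le w$ is attained at $u=\min\{1/2,w\}$. By concavity and symmetry, the maximum of $H(u_1,u_2,1-u_1-u_2)$ over $u_1,u_2\le w$ is attained at $u_1=u_2=\min\{1/3,w\}$.

Up to a factor $(k|E|)^{O(1)}$, the forced labels are bounded by the number of such sets $I$. The forced rules are bounded in the same way by the number of disjoint pairs of such sets, where a set may be empty. Choosing first $\gamma$ and then $\delta$ small enough gives both bounds. ∎
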